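# A SHARP BREAKDOWN BOUND FOR ITERATED OUTLIER REJECTION WITH ADAPTIVE CUTOFFS

Claude

*Autonomous unpublished manuscript*

This paper studies regression estimators that repeatedly delete the observations with large residuals and refit by least squares. The cutoff may be any scale equivariant functional of the current absolute residuals that is weakly continuous on the contamination neighborhood. It is known that one such step can combine breakdown point 1/2 with full efficiency. We show that this is impossible under iteration, for normal errors and carriers and at least three coefficients. If the cutoff equals $c_0$ for standard normal residuals $Z$, the iteration has asymptotic breakdown point at most $E\min(Z^2/c_0^2,1)$, even when it starts at the true parameter. The bound is attained whenever it does not exceed 1/2. For contaminations that produce no ties, the breakdown point is positive if and only if $c_0$ is finite and, near the normal law, the cutoff depends only on the number and the sum of squares of the residuals it retains. Fully efficient cutoffs in this class, including that of Gervini and Yohai, also have breakdown point zero when iterated from the least median of squares or an S-estimator.

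*Key words and phrases.* Adaptive cutoff, breakdown point, efficiency, iterated reweighting, maximum bias.

**1. Introduction.** A common way to improve a robust regression fit is to discard the observations whose residuals exceed a cutoff and apply least squares to the others. Rousseeuw and Leroy (1987) took a fixed multiple of a robust scale as the cutoff. This preserves the breakdown point, but He and Portnoy (1992) showed that it does not improve the rate of convergence. Gervini and Yohai (2002) let the cutoff adapt to the whole distribution of the residuals, so that it tends to infinity under normal errors. Their estimator, the REWLSE, is fully efficient and has asymptotic breakdown point 1/2. Their theorem can be applied repeatedly, so any fixed number of steps keeps this breakdown point. We ask whether their cutoff, or any other, allows the steps to be repeated without limit.

Two rejection schemes are known to allow this because each step decreases a robust scale. One is the concentration step for least trimmed squares [Rousseeuw and Van Driessen (2006)]. The other is the reweighting algorithm for S-estimators [Rousseeuw and Yohai (1984), Salibian-Barrera and Yohai (2006)] with a truncated quadratic loss. Both are inefficient when tuned for high breakdown, and Hössjer (1992) bounded the efficiency of all S-estimators. His bound does not apply to an adaptive cutoff, which need not come from any objective function.

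Other work on repeated steps concerns particular procedures. Rousseeuw and Croux (1994) studied the bias of $k$-step M-estimators of location and scale. Johansen and Nielsen (2013) and Jiao (2026) proved tightness, uniformly in the number of steps, for iterated rejection under the model. Klooster and Nielsen (2025) proved boundedness under contamination for minimizers of location M-criteria. Čížek (2013) chose a trimming proportion adaptively once and then held it fixed.

We treat all continuous, scale equivariant cutoffs together, at the normal model with at least three coefficients. We show that robustness under iteration forces the cutoff to ignore everything except two moments of the retained residuals. This yields a sharp bound on the breakdown point. In particular, an iteration with breakdown point 1/2 must discard more than 29% of exactly normal data, whereas one step need discard only a vanishing fraction. The proof drives the residuals around a closed loop from which the iteration gains distance. The idea that such loops exist unless some function is being optimized is classical in thermodynamics and in demand theory [Ville (1951)].

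Section 2 defines the estimators and Section 3 states the results. The negative results are proved in Appendix A and the positive ones in Appendix B.

**2. Cutoff rules and their iteration.** The central model is $Y=\mathbf X'\theta+u$, where $\mathbf X\in\mathbb R^p$ and $u$ are independent, centered, nondegenerate normal variables. By equivariance we take $\theta=0$ and $(\mathbf X,Y)\sim H_0=N(0,\mathrm I_{p+1})$. Let
$$r_\beta=Y-\mathbf X'\beta,\qquad \sigma_\beta^2=1+\|\beta\|^2 .$$
For $0<\varepsilon<1/2$, let $\mathcal H_\varepsilon$ consist of the distributions $(1-\varepsilon)H_0+\varepsilon H^*$ under which $r_\beta$ has a continuous distribution for every $\beta$. This excludes ties at the cutoff, and it only strengthens the negative results.

Let $Z$ be standard normal with density $\varphi$, and put
$$G(t)=P(|Z|\ge t),\qquad K(t)=E\{Z^2I(|Z|<t)\},$$
$$A(t)=E\min(Z^2/t^2,1)=G(t)+K(t)/t^2,\qquad A(\infty)=0.$$
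Write $\Phi_\sigma$ for the law of $\sigma|Z|$. Let $\mathcal N_\varepsilon(\sigma)$ be the set of laws $(1-\varepsilon)\Phi_\sigma+\varepsilon Q$ with $Q$ continuous on $[0,\infty)$, and let $\mathcal N_\varepsilon=\bigcup_\sigma\mathcal N_\varepsilon(\sigma)$. For $H\in\mathcal H_\varepsilon$, the law $F_{\beta,H}$ of $|r_\beta|$ belongs to $\mathcal N_\varepsilon(\sigma_\beta)$.

A *cutoff rule* assigns a value $c(F)$, possibly infinite, to each law $F$ of absolute residuals. We write $c_0=c(\Phi_1)$ and consider two conditions:

C1. Multiplying the residuals by $s>0$ multiplies $c(F)$ by $s$.

C2($\varepsilon$). The restriction of $c$ to $\mathcal N_\varepsilon$ is a weakly continuous map into $(0,\infty]$.

Given a starting point $\beta_0$, the iterates are
$$\beta_{k+1}=\arg\min_{\mathbf b}E_H\big[I\{|r_{\beta_k}|<c(F_{\beta_k,H})\}\,r_{\mathbf b}^2\big].\tag{1}$$
The normal component makes the minimizer unique unless the criterion is identically infinite. We count that case as infinite bias, although none of our examples uses it. With the start $\beta_0=\theta$, define
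$$\mathcal B(\varepsilon)=\sup_{H\in\mathcal H_\varepsilon}\sup_k\|\beta_k\|,\qquad \varepsilon^*(c)=\sup\{\varepsilon<1/2:\mathcal B(\varepsilon)<\infty\},$$
where the supremum of the empty set is 0. We call a rule *fully efficient* if $c_0=\infty$, so that it rejects nothing at the model.

An M-scale $S(F)$ solves $\int\rho(r/S)\,dF=1/2$. We assume that $\rho$ is even, nondecreasing on $[0,\infty)$ and continuous at 0, that $\rho(0)=0$ and $E\rho(Z)=1/2$, and that $\rho(u)=1$ for $|u|\ge u_\rho$. The standardized median of the absolute residuals is an example. The following rules satisfy C1, and C2($\varepsilon$) for every $\varepsilon<1/2$.

(a) A fixed quantile of $F$. This gives the concentration step.

(b) The solution of $\int\min(r^2/c^2,1)\,dF=A(c_0)$, for a given finite $c_0$.

(c) A fixed multiple of $S(F)$.

(d) The cutoff of the REWLSE with normal reference distribution. This is the $(1-d)$-quantile of $F$, where
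$$d=\sup_{t\ge\eta}\{F(tS(F),\infty)-G(t)\}^+$$
and $\eta>0$ is fixed.

For (d), weak convergence within $\mathcal N_\varepsilon$ implies convergence of the scales and uniform convergence of the standardized distribution functions. Hence $d$ converges. The quantile converges because the limit has support $[0,\infty)$. At $\Phi_1$ we have $d=0$, so $c_0=\infty$.

**3. Robustness of the iterated estimators.**

3.1. *The breakdown bound.* However a continuous rule adapts to contamination, its value at the normal law limits its breakdown point.

THEOREM 3.1. *Let $p\ge3$ and let $c$ satisfy* C1 *and* C2($\varepsilon$). *If $\mathcal B(\varepsilon)<\infty$, then*
$$\varepsilon\le E\min(Z^2/c_0^2,1).\tag{2}$$
*For every finite $c_0$ with $A(c_0)\le1/2$, rule* (b) *has $\varepsilon^*(c)=A(c_0)$.*

Thus rule (b), which makes no attempt to estimate the proportion of outliers, is optimal among continuous rules. Table 1 gives numerical values. A fixed point of (1) solves the estimating equation of the skipped-mean M-estimator. The last column is the usual normal efficiency $K(c_0)$ of that M-estimator.

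TABLE 1. *Limits imposed by* (2)

| Breakdown point | Largest $c_0$ | Smallest fraction rejected at the model | $K(c_0)$ |
|---|---|---|---|
| 0.50 | 1.04 | 0.298 | 0.22 |
| 0.40 | 1.32 | 0.186 | 0.37 |
| 0.25 | 1.90 | 0.058 | 0.69 |
| 0.10 | 3.16 | 0.002 | 0.98 |

3.2. *The rules that can be iterated.* The retained mass and the retained sum of squares at a cutoff $t$ are
$$h_F(t)=F[0,t),\qquad R_F(t)=\int_{[0,t)}r^2\,dF(r).$$
The following property says that a rule sees nothing else.

M($\delta$). If $F,\tilde F\in\mathcal N_\delta(\sigma)$ for some $\sigma$, $t=c(F)<\infty$, $h_{\tilde F}(t)=h_F(t)$ and $R_{\tilde F}(t)=R_F(t)$, then $c(\tilde F)=t$.

THEOREM 3.2. *Let $c$ satisfy* C1 *and* C2($\varepsilon$).

(i) *If $p\ge3$ and $\mathcal B(\varepsilon)<\infty$, then $c_0<\infty$ and* M($\delta$) *holds for every $\delta<\varepsilon$.*

(ii) *If $c_0<\infty$ and* M($\varepsilon$) *holds, there is a function $\omega(\delta)\to0$ such that*
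$$\sup_k\sigma_{\beta_k}\le e^{\omega(\delta)}\sigma_{\beta_0}$$
*for all small $\delta$, all $p$, all $H\in\mathcal H_\delta$ and all starting points.*

*Consequently, for $p\ge3$, $\varepsilon^*(c)>0$ if and only if $c_0<\infty$ and* M($\delta$) *holds for some $\delta>0$.*

Rules (a) and (b) have property M. The rule that rejects beyond 2.5 times the standardized median does not, since mass can be moved across the median without changing $h_F(t)$ or $R_F(t)$.

The proof of (ii) constructs a scale that no step increases. So, for $p\ge3$ and small contamination, every continuous rule with positive breakdown point is a descent method, whether or not it was designed as one.

3.3. *The LMS or an S-estimator as initial estimator.* So far the negative results use the true parameter as starting point. For fully efficient rules they also hold for the usual initial estimators. Let $\mathbf T_0(H)$ minimize $S(F_{\beta,H})$ over $\beta$. This covers the least median of squares (LMS) and the S-estimators with $\rho$ as in Section 2.

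THEOREM 3.3. *Let $p\ge3$. Suppose that $c$ satisfies* C1 *and* C2($\varepsilon_0$) *for some $\varepsilon_0>0$, and that $c_0=\infty$. For every $\varepsilon>0$ and $M>0$ there is an $H\in\mathcal H_\varepsilon$ at which $\mathbf T_0(H)$ is unique and equal to $\theta$, and the iteration started there reaches a point of norm greater than $M$. If the one-step estimator has positive breakdown point, the point reached can be made a fixed point of* (1).

The last hypothesis holds for the REWLSE. Indeed, Theorem 3.1 of Gervini and Yohai (2002) shows that at this model its asymptotic breakdown point is at least the smaller of those of its initial regression and scale estimators. Hence, for $p\ge3$, the hard-rejection REWLSE iterated to convergence has asymptotic breakdown point zero.

3.4. *The role of continuity.* Condition C2 cannot be dropped. Let $m_F$ be the median of $F$, let $G(z_0)=1/2$ and put
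$$J(F)=\min\{R_F(\infty),\ 2R_F(m_F)/K(z_0)\}.$$
Set $c(F)=\infty$ if the first term attains the minimum, and $c(F)=m_F$ otherwise. Switching between least squares and a trimmed fit by comparing criteria is a known device; see, for instance, Olive (2017).

PROPOSITION 3.1. *This rule satisfies* C1 *and has $c_0=\infty$ and $\varepsilon^*(c)=1/2$.*

For $p\ge3$, a scale equivariant rule can therefore have any two of the following properties, but not all three: continuity, full efficiency and a positive breakdown point under iteration.

These results concern hard rejection, cutoffs computed from the current residuals alone, and the asymptotic breakdown point. They do not cover smooth weights, and the negative results leave $p\le2$ open. The contaminations we construct have extreme leverage and may need many steps to act.

## APPENDIX A

**Proofs of the negative results.** Under $H_0$, the vector $\mathbf X+\beta r_\beta/\sigma_\beta^2$ is independent of $r_\beta$. Since $K\le1-G$, it follows that
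$$E_{H_0}\{I(|r_\beta|<t)\mathbf Xr_\beta\}=-K(t/\sigma_\beta)\beta,\qquad K(t/\sigma_\beta)\,\mathrm I\preceq E_{H_0}\{I(|r_\beta|<t)\mathbf X\mathbf X'\}\preceq \mathrm I.\tag{3}$$
Comparing densities also gives
$$\Phi_\sigma\ge(\tilde\sigma/\sigma)\Phi_{\tilde\sigma}\quad\text{as measures, for }\tilde\sigma\le\sigma.\tag{4}$$
In the lemmas below, $c$ satisfies C1 and C2($\varepsilon$), and $p\ge3$. The first lemma shows that an arbitrarily small additional contamination can steer the iteration.

LEMMA A.1. *Let $H^\circ\in\mathcal H_\delta$, $\delta<\varepsilon$, have finite second moments. Let $\beta_0,\dots,\beta_N$ be distinct points, with residuals $r_k=r_{\beta_k}$ and finite cutoffs $t_k=c(F_{\beta_k,H^\circ})$. Suppose that*
$$W_k=E_{H^\circ}\{I(|r_k|<t_k)(r_k-r_{k+1})r_{k+1}\}>0,\qquad k<N.\tag{5}$$
*Then for some $H\in\mathcal H_\varepsilon$ the iteration started at $\beta_0$ visits $\beta_1,\dots,\beta_N$ and stays at $\beta_N$.*

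PROOF. Put $\Delta_k=\beta_{k+1}-\beta_k$ and
$$\mathbf v_k(t)=E_{H^\circ}\{I(|r_k|<t)\mathbf Xr_{k+1}\},\qquad k\le N,$$
with $r_{N+1}=r_N$. These functions are continuous, and $\mathbf v_k(t_k)'\Delta_k=W_k>0$ for $k<N$.

For each $k<N$, choose a basis $\mathbf a_{k1},\dots,\mathbf a_{kp}$ with sum $\mathbf v_k(t_k)$, such that $\mathbf a_{ki}'\Delta_k>0$ and $\mathbf a_{ki}'(\beta_j-\beta_k)\ne0$ for all $j\ne k$. Generic vectors near $\mathbf v_k(t_k)/p$ with this sum will do. Choose also $\mathbf a$ with $\mathbf a'(\beta_j-\beta_N)\ne0$ for $j<N$. Let $U$ be uniform on $(-u,u)$, where $0<u<\min_kt_k/2$.

Let $\alpha=(\alpha_{ki})$ range over $[1/2,2]^{Np}$, and let $\mathbf g$ range over the closed unit ball about $\mathbf v_N(t_N)$. Add to $H^\circ$ the following components, each with mass $m$:
$$\mathbf X=\Big(\frac{\alpha_{ki}}{m\,\mathbf a_{ki}'\Delta_k}\Big)^{1/2}\mathbf a_{ki},\quad Y=\mathbf X'\beta_k+U\qquad(k<N,\ i\le p),$$
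$$\mathbf X=-\frac{\mathbf g}{mu}\pm\frac{\mathbf a}{m^2},\quad Y=\mathbf X'\beta_N+|U|.$$
We call them the *guides* of $\beta_k$ and of $\beta_N$, respectively. Normalize the sum to a probability $H$, which belongs to $\mathcal H_\varepsilon$ for small $m$.

By C2, the cutoffs $\hat t_k=c(F_{\beta_k,H})$ are continuous in $(\alpha,\mathbf g)$ and tend uniformly to $t_k$ as $m\to0$. At $\beta_k$, the guides of all other points have absolute residuals tending uniformly to infinity. So, for small $m$, the guides retained at $\beta_k$ are exactly its own. The normal equations for the desired steps are then
$$\mathbf v_k(\hat t_k)=\sum_i\alpha_{ki}\mathbf a_{ki}\quad(k<N),\qquad \mathbf v_N(\hat t_N)=\mathbf g.$$
Map $(\alpha,\mathbf g)$ to the coordinates of the vectors $\mathbf v_k(\hat t_k)$, $k<N$, in their bases, together with $\mathbf v_N(\hat t_N)$. This map is continuous and tends uniformly to the constant $(\mathbf 1,\mathbf v_N(t_N))$. For every small $m$ it therefore sends its compact convex domain into itself. Brouwer's theorem gives a solution of the equations. □

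Let M°($\delta$) denote property M($\delta$) restricted to pairs
$$F=(1-\delta)\Phi_1+\delta Q_0,\qquad \tilde F=(1-\delta)\Phi_1+\delta Q_1$$
in which $Q_0$ and $Q_1$ have compact supports in $(0,\infty)\setminus\{t\}$ and positive mass below $t$.

LEMMA A.2. *If* M°($\delta$) *fails for some $\delta<\varepsilon$, then $\mathcal B(\varepsilon)=\infty$.*

PROOF. *Step 1: a family with two parameters.* Take a pair for which the property fails. Represent $Q_0$ and $Q_1$ by their quantile functions $V_0$ and $V_1$, regarded as random variables on $(0,1)$. Both are strictly increasing. They lie below $t$ on the same event $\Omega_0$ and are bounded away from $t$.

The variables $\{(1-s)V_0^2+sV_1^2\}^{1/2}$, $0\le s\le1$, share these properties and have a common second moment on $\Omega_0$. The corresponding cutoff is continuous in $s$, equals $t$ at $s=0$ and is not constant. Replace $V_0$ by the variable at the end of the initial interval on which the cutoff equals $t$. We may then take $V_1$ uniformly as close to $V_0$ as we wish, with a cutoff different from $t$.

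Let $x_0=\delta E(V_0^2;\Omega_0)>0$. Let $V(s,x)$ be the positive multiple of $(1-s)V_0+sV_1$ for which $\delta E\{V(s,x)^2;\Omega_0\}=x$. Let $F_{s,x}$ be the mixture of $\Phi_1$ and the law of $V(s,x)$, with weights $1-\delta$ and $\delta$. If $V_1$ is close to $V_0$ and $x$ is close to $x_0$, then C2 shows that the retained part of the contamination is exactly $\Omega_0$, for all $s\in[0,1]$. The function
$$\kappa(s,x)=(1-\delta)K\{c(F_{s,x})\}$$
is continuous, and $\kappa(0,x_0)\ne\kappa(1,x_0)$. Exchanging $V_0$ and $V_1$ if necessary, we can fix $0<x_2<x_1<x_0$, close to $x_0$, such that
$$\kappa(0,x)<\kappa(1,x),\qquad x_2\le x\le x_0.\tag{6}$$

*Step 2: realization in the regression model.* Fix $\ell\ge0$. This lemma uses $\ell=0$; positive values are needed for Theorem 3.3. A *state* is a triple $(b,s,x)$ with $b\ge0$. Given a state, put $\sigma^2=1+2\ell^2+b^2$, and write $\sigma V(s,x)=w_0V_0+w_1V_1$ with $(w_0,w_1)$ proportional to $(1-s,s)$. Associate with the state the point
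$$\beta=\beta^*+b\mathbf e_1-(w_0\mathbf e_2+w_1\mathbf e_3)/\lambda,$$
where $\lambda$ is large, $\beta^*=\ell(\mathbf e_2+\mathbf e_3)$ if $\ell>0$, and $\beta^*=\mathbf e_2/\lambda$ if $\ell=0$. Distinct states give distinct points. When $\ell=0$, the state $(0,0,x_0)$ gives $\beta=0$.

Let $H^\circ=(1-\delta)H_0+\delta H_\lambda$, where $H_\lambda$ is the law of
$$\mathbf X=\lambda(V_0\mathbf e_2+V_1\mathbf e_3),\qquad Y=\mathbf X'\beta^*+U/\lambda,$$
and $U$ is independent and uniform on $(-1,1)$. At the point associated with a state, the residual under $H_\lambda$ is $\sigma V(s,x)+U/\lambda$. As $\lambda\to\infty$, the cutoff there tends to $\sigma c(F_{s,x})<\infty$.

Consider a step from $(b,s,x)$ to $(\tilde b,\tilde s,\tilde x)$, and let $W$ be the limit of (5) as $\lambda\to\infty$. Apply (3) to the normal part and the identity $2(r-\tilde r)\tilde r=r^2-\tilde r^2-(r-\tilde r)^2$ to the contamination. This gives
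$$2W\ge\kappa(s,x)(\sigma^2-\tilde\sigma^2)+\sigma^2x-\tilde\sigma^2\tilde x-2(b-\tilde b)^2-E\{\sigma V(s,x)-\tilde\sigma V(\tilde s,\tilde x)\}^2.\tag{7}$$

*Step 3: the loop.* Start from any state $(b_1,0,x_1)$ with $b_1>0$. Let $(s,x)$ travel repeatedly around the rectangle
$$(0,x_1)\to(0,x_2)\to(1,x_2)\to(1,x_1)\to(0,x_1),$$
moving linearly and spending one unit of time $\tau$ on each side. Define $\sigma$, and hence $b$, by
$$\frac{d\log\sigma^2}{d\tau}=-\frac{1}{\kappa(s,x)+x}\,\frac{dx}{d\tau}-\xi .\tag{8}$$
Each lap increases $\log\sigma^2$ by
$$\int_{x_2}^{x_1}\Big\{\frac1{\kappa(0,x)+x}-\frac1{\kappa(1,x)+x}\Big\}dx-4\xi,$$
which is positive for small $\xi>0$, by (6). Moreover, $\log\sigma^2$ never falls more than $4\xi$ below its initial value. So, for small $\xi$, $b$ stays bounded away from zero and tends to infinity, and no state is repeated.

Follow the path until $b$ exceeds any given number, and divide each side into time steps of length $\zeta$. The last two terms of (7) are $O(\zeta^2)$. By (8), the other terms add up to
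$$\sigma^2\{\kappa(s,x)+x\}\,\xi\zeta+o(\zeta),$$
uniformly on this finite part of the path. Hence $W>0$ for every step when $\zeta$ is small.

Now take $\ell=0$ and prefix the step from $(0,0,x_0)$ to $(b_1,0,x_1)$. As $b_1\to0$, its value of $W$ tends to $(\sqrt{x_0}-\sqrt{x_1})\sqrt{x_1}>0$. Choose first $b_1$, then $\xi$ and the path, then $\zeta$, and finally $\lambda$. All the inequalities (5) hold, and Lemma A.1 completes the proof. □

LEMMA A.3. *If $\delta_1<\delta\le\varepsilon$, then* M°($\delta$) *implies* M($\delta_1$).

PROOF. Let $F,\tilde F\in\mathcal N_{\delta_1}(1)$ and $t$ be as in M($\delta_1$). Write them as $(1-\delta)\Phi_1+\delta Q$ and $(1-\delta)\Phi_1+\delta\tilde Q$. Both $Q$ and $\tilde Q$ have positive mass on each side of $t$.

We first approximate $Q$ by laws whose supports avoid the corresponding cutoffs. Take a law weakly close to $Q$ that has a continuous density $f$ with compact support in $(0,\infty)$. Let $Q_{n,\tau}$ have density proportional to
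$$f(r)\,I(nr-\tau\in[0,\tfrac12]+\mathbb Z).$$
As $n\to\infty$, these laws converge weakly to the law with density $f$, uniformly in $\tau$. For large $n$, the cutoff $t(\tau)$ of $(1-\delta)\Phi_1+\delta Q_{n,\tau}$ is therefore finite. It is also continuous in $\tau$, with period 1. So $nt(\tau)-\tau$ decreases by 1 over a period and takes a value in $(\frac12,1)+\mathbb Z$. For that $\tau$, the cutoff lies outside the support of $Q_{n,\tau}$.

We thus obtain continuous laws $Q_n\to Q$, with compact supports in $(0,\infty)$ that avoid the corresponding cutoffs $t_n$. By C2, $t_n\to t$. The mass and second moment of $Q_n$ below $t_n$ converge to those of $Q$ below $t$, which are also those of $\tilde Q$.

Let $\tilde V\sim\tilde Q$, and construct $\tilde Q_n$ with the same masses as $Q_n$ on the two sides of $t_n$:

- Above $t_n$, use the law of $t_n\tilde V/t$ given $1+1/n\le\tilde V/t\le n$.
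- Below $t_n$, use the law of $t_n(\tilde V/t)^{\gamma_n}$ given $1/n\le\tilde V/t\le1-1/n$.

The function $\gamma\mapsto E\{(\tilde V/t)^{2\gamma}\mid\tilde V<t\}$ is continuous and strictly decreasing. Hence we can choose $\gamma_n\to1$ so that $\tilde Q_n$ and $Q_n$ have the same second moment below $t_n$. Then $\tilde Q_n\to\tilde Q$, and M°($\delta$) gives $c\{(1-\delta)\Phi_1+\delta\tilde Q_n\}=t_n$. Passing to the limit, $c(\tilde F)=t$. □

Let $\mathcal R(\delta)$ be the supremum of $R_F\{c(F)\}$ over those $F\in\mathcal N_\delta(1)$ that have a finite second moment.

LEMMA A.4. *If $\mathcal R(\varepsilon)=\infty$, then the first iterate from $\theta$ is unbounded over $\mathcal H_\varepsilon$.*

PROOF. Fix any $L_0\ge0$. Given $F=(1-\varepsilon)\Phi_1+\varepsilon Q$ and $V\sim Q$, put
$$M^2=\varepsilon E\{V^2I(L_0<V<c(F))\}\ge R_F\{c(F)\}-1-L_0^2 .$$
By hypothesis, $M$ can be made arbitrarily large. Contaminate $H_0$ with the law of $Y=V$, $\mathbf X=VI(V>L_0)\mathbf e_1/M$. The law of the absolute residuals at 0 is $F$, and the first iterate is $M\mathbf e_1/[1+(1-\varepsilon)\{1-G(c(F))\}]$. Its norm is at least $M/2$. □

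LEMMA A.5. *If $\delta\le\varepsilon$,* M($\delta$) *holds and $\mathcal R(\delta)<\infty$, then $\delta\le A(c_0)$.*

PROOF. Suppose that $A(c_0)<\delta_1<\delta$. We first find $F_1\in\mathcal N_{\delta_1}(1)$ with finite cutoff $t$ such that $h=h_{F_1}(t)$ and $R=R_{F_1}(t)$ satisfy
$$h-R/t^2>1-\delta_1,\qquad R>(1-\delta_1)\sigma^2K(t/\sigma)\quad(0<\sigma\le1).\tag{9}$$

If $c_0=\infty$, take $F_1\in\mathcal N_\nu(1)$ with a finite second moment greater than $\mathcal R(\delta)$. Its cutoff $t$ must be finite, and $t\to\infty$ as $\nu\to0$ by C2. Since $h-R/t^2\ge(1-\nu)\{1-A(t)\}$ and $R\ge(1-\nu)K(t)$, (9) holds for small $\nu$.

If $c_0<\infty$, take $F_1=\Phi_1$. The first inequality in (9) is $A(c_0)<\delta_1$. With $q(z)=K(z)/z^2$, the second says that $q(t)>(1-\delta_1)q(z)$ for all $z\ge t$. The series for $K$ gives
$$q'(z)=2\varphi(z)\{1-2(1/3+z^2/15+z^4/105+\cdots)\}.$$
So $q$ is unimodal, and it decreases on $[\sqrt2,\infty)$. This settles the case $t\ge\sqrt2$. Otherwise $1<t<\sqrt2$, because $A(1)>1/2>A(t)$. In that case
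$$q(t)\ge\min\{q(1),q(\sqrt2)\}>0.19,\qquad 1-\delta_1<1-A(\sqrt2)<0.63.$$
Since $\varphi$ decreases on $[0,\infty)$, we have $q\le(1-G)/3$, and so $\max q\le\{1-G(\sqrt2)\}/3<0.29$. As $0.63\times0.29<0.19$, (9) follows.

Next, for each $\sigma\in(0,1)$ we construct $F_\sigma\in\mathcal N_{\delta_1}(\sigma)$ with $h_{F_\sigma}(t)=h$ and $R_{F_\sigma}(t)=R$. Above $t$, its contaminating part must have mass $1-h-(1-\delta_1)G(t/\sigma)$, which is nonnegative. Below $t$, it must have mass and second moment
$$\mu=h-(1-\delta_1)\{1-G(t/\sigma)\},\qquad v=R-(1-\delta_1)\sigma^2K(t/\sigma).$$
By (9), $0<v<\mu t^2$. Hence a continuous contamination with bounded support and these values exists.

By (4), $F_\sigma$ and $F_{\tilde\sigma}$ both belong to $\mathcal N_\delta(\tilde\sigma)$ whenever $(1-\delta)/(1-\delta_1)\le\tilde\sigma/\sigma\le1$. Repeated use of M($\delta$) gives $c(F_\sigma)=t$ for all $\sigma\in(0,1]$. Rescaling $F_\sigma$, we obtain $\mathcal R(\delta)\ge R/\sigma^2$ for all such $\sigma$, which is a contradiction. □

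PROOF OF (2) AND OF THEOREM 3.2(i). Suppose that $\mathcal B(\varepsilon)<\infty$. Lemmas A.2 and A.3 give M($\delta$) for every $\delta<\varepsilon$, and Lemma A.4 gives $\mathcal R(\varepsilon)<\infty$. By Lemma A.5, $\delta\le A(c_0)$ for every $\delta<\varepsilon$. This proves (2), and in particular $c_0<\infty$. □

PROOF OF THEOREM 3.3. The neighborhoods are nested, so we may take $\varepsilon\le\varepsilon_0$ as small as we wish. Write $S(\beta)=S(F_{\beta,H})$ and $s_0=S(0)$. The function $\chi(s)=E\rho(Z/s)$ is smooth, with $\chi(1)=1/2$ and $\chi'<0$. Therefore
$$S(\beta)=\sigma_\beta\{1+O(\varepsilon)\}\tag{10}$$
uniformly in $\beta$ and $H\in\mathcal H_\varepsilon$, and we may assume $1/2\le s_0\le2$. To prove $S(\beta)>s_0$, it suffices to show that $E_H\rho(r_\beta/s_0)$ exceeds its value at $\beta=0$. For $\|\beta\|\le1$, the normal part increases this expectation by at least $C\|\beta\|^2$, where $C>0$ depends only on $\rho$.

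*Case 1: $\mathcal R(\varepsilon)=\infty$.* Use the contamination of Lemma A.4 with $L_0=4u_\rho$ and $M\ge1$. For $\|\beta\|\le1/2$, each contaminating residual either does not depend on $\beta$ or exceeds $2u_\rho$. Together with (10), this shows that 0 is the unique minimizer of $S$. So the one-step estimator already has unbounded bias. If its breakdown point is positive, this case cannot occur for small $\varepsilon$.

*Case 2: $\mathcal R(\varepsilon)<\infty$.* Since $A(c_0)=0$, Lemmas A.3 and A.5 show that M°($\varepsilon/2$) fails. Put
$$L=\min\Big\{\varepsilon^{-1},\ \tfrac12\inf_{F\in\mathcal N_\varepsilon(1)}c(F)\Big\},\qquad \ell^2=\varepsilon\sqrt L .$$
As $\varepsilon\to0$, C2 gives $L\to\infty$, while $\ell\to0$. Carry out the construction of Lemma A.2 with $\delta=\varepsilon/2$, this $\ell$ and $b_1=\ell$. Call the resulting points $\beta_1,\dots,\beta_N$, and put $\beta_0=0$.

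For $(\mathbf X,Y)\sim H_0$, let $H_1$ be the law of $(\mathbf X,Y)+L\operatorname{sgn}(Y)(\mathbf e_2/\ell,1)$. Its residual at $\beta$ is
$$Y-\mathbf X'\beta+L\operatorname{sgn}(Y)(1-\mathbf e_2'\beta/\ell).\tag{11}$$
Take
$$H^\circ=(1-3\varepsilon/4)H_0+(\varepsilon/4)H_1+(\varepsilon/2)H_\lambda .$$
At $\beta_1,\dots,\beta_N$, the last term of (11) vanishes as $\lambda\to\infty$. The limits of the cutoffs and of $W_k$, $k\ge1$, are therefore those of Lemma A.2.

At $\beta_0=0$ the cutoff is at least $2L$. It is finite for large $\lambda$, because the second moment of the residuals then exceeds $\mathcal R(\varepsilon)$. For large $\lambda$, the three components contribute to $W_0$ as follows, before weighting by their masses:

- $H_0$ contributes at least $-\|\beta_1\|^2$, by (3).
- $H_\lambda$ contributes a nonnegative amount, since $r_0>r_1>0$ under $H_\lambda$.
- $H_1$ contributes at least $L_1E\{|Y|I(|Y|<L)\}-\|\beta_1\|^2$, where $L_1=L\,\mathbf e_2'\beta_1/\ell\in[0.9L,L]$. This follows from (11), since retention depends only on $|Y|$ and $\mathbf X$ is independent of $Y$.

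Since $\|\beta_1\|^2\le4\ell^2$, we get $W_0\ge\varepsilon L/8-4\varepsilon\sqrt L>0$ for small $\varepsilon$. Lemma A.1 now provides, for every small guide mass $m$, an $H$ for which the iteration runs from 0 to $\beta_N$ and stays there.

It remains to show that 0 is the unique minimizer of $S$. By (10), $S(\beta)>s_0$ for $\|\beta\|>\ell/4$, because $\ell^2/\varepsilon\to\infty$. For $0<\|\beta\|\le\ell/4$, compare each contaminating component's contribution to $E_H\rho(r_\beta/s_0)$ with its value at 0:

- That of $H_\lambda$ is unchanged for large $\lambda$, since all its residuals exceed $2u_\rho$.
- That of $H_1$ decreases by at most $P(|\mathbf X'\beta|>L/2)\le4\|\beta\|^2/L^2$, by (11).
- That of the guides of $\beta_0$ does not decrease. Indeed, the average of $\rho$ over an interval of given length is smallest when the interval is centered at 0.
- That of the other guides is unchanged, for small $m$, on a ball about 0 whose radius does not depend on $m$. Outside that ball it decreases by $O(m)$.

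For large $L$ and then small $m$, the total decrease is less than the increase $C\|\beta\|^2$ from the normal part. □

## APPENDIX B

**Proofs of the positive results.** Write $r$ and $\tilde r$ for the residuals at consecutive iterates $\beta$ and $\beta+\Delta$. Let $t$ be the cutoff at $\beta$, and let $I=I(|r|<t)$. When $E_H(Ir^2)<\infty$, minimizing along the line through the two iterates gives
$$E_H\{I(r-\tilde r)\tilde r\}=0,\qquad E_H(I\tilde r^2)=E_H(Ir^2)-D,\qquad D=E_H\{I(r-\tilde r)^2\}.\tag{12}$$

PROOF OF SHARPNESS IN THEOREM 3.1. By (12),
$$E_H\min(\tilde r^2,t^2)\le E_H\{I\tilde r^2+(1-I)t^2\}\le E_H\min(r^2,t^2).$$
So the cutoffs of rule (b) never increase. For $F\in\mathcal N_\varepsilon(\sigma)$,
$$\frac{A(c_0)-\varepsilon}{1-\varepsilon}\le A\{c(F)/\sigma\}\le\frac{A(c_0)}{1-\varepsilon}.$$
If $\varepsilon<A(c_0)\le1/2$, both bounds lie in $(0,1)$, so $c(F)/\sigma$ is bounded away from 0 and $\infty$. Hence $\sigma_{\beta_k}/\sigma_{\beta_0}$ is bounded uniformly in $k$ and $H$. This gives $\varepsilon^*(c)\ge A(c_0)$, and (2) gives equality. □

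PROOF OF THEOREM 3.2(ii). Put
$$a_F(t)=h_F(t)-R_F(t)/t^2=\int(1-r^2/t^2)^+\,dF.$$
Let $\Gamma_\delta$ be the set of pairs $(h_F\{c(F)\},a_F\{c(F)\})$ with $F\in\mathcal N_\delta$. It is connected, since by C1 it is a continuous image of the convex set $\mathcal N_\delta(1)$.

In this proof, $o(1)$ refers to $\delta\to0$ and is uniform in the distributions involved. By C2, $c(F)/\sigma=c_0+o(1)$ on $\mathcal N_\delta(\sigma)$, and $\Gamma_\delta$ shrinks to the pair $(h_0,a_0)$ of $\Phi_1$. Let
$$q_0=h_0-a_0>0,\qquad \gamma_0=c_0\varphi(c_0)/q_0,\qquad \gamma=(1-\varepsilon/4)\gamma_0 .$$

*Step 1: the shape of $\Gamma_\delta$.* We claim that, for small $\delta$, any two points of $\Gamma_\delta$ satisfy
$$\tilde a>a\quad\Longrightarrow\quad\tilde h-h\le\gamma(\tilde a-a).\tag{13}$$
Suppose that this fails for the points given by $F,\tilde F\in\mathcal N_\delta(1)$. Let $t_1=c(F)$. Let $\nu$ be the measure equal to $F$ below $t_1$ and to $(1-\varepsilon/2)\Phi_1$ above it. For $t>t_1$,
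$$h_\nu'(t)=2(1-\varepsilon/2)\varphi(t),\qquad a_\nu'(t)=2\{h_\nu(t)-a_\nu(t)\}/t.$$
Hence $a_\nu(t^*)=\tilde a$ for some $t^*=t_1+o(1)$, and
$$h_\nu(t^*)\le h+\{1-\varepsilon/2+o(1)\}\gamma_0(\tilde a-a)<\tilde h.$$

For $t_2\in(t_1,t^*]$, add to $\nu$ the mass $\tilde h-h_\nu(t_2)$, spread uniformly over $(t_1,t_2)$. The resulting value of $a$ at $t_2$ tends to $a<\tilde a$ as $t_2\downarrow t_1$, and it exceeds $\tilde a$ at $t_2=t^*$. Choose $t_2$ so that it equals $\tilde a$. The total mass is then $1-\varepsilon G(c_0)/2+o(1)<1$. Complete the measure to a continuous probability $F^*$ by adding mass above $t_2$.

Now $F^*$ has the same $h$ and $R$ as $F$ at $t_1$. At $t_2$, it has the same $h$ and $R$ as $\tilde F$ rescaled by $t_2/c(\tilde F)=1+o(1)$. By (4), all three laws belong to $\mathcal N_\varepsilon(1-\varepsilon/4)$. So M($\varepsilon$) gives both $c(F^*)=t_1$ and $c(F^*)=t_2$. This contradiction proves (13).

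*Step 2: a scale.* The projection of $\Gamma_\delta$ on the $a$-axis is an interval. For each $\alpha$ in it, select $g(\alpha)$ with $(g(\alpha),\alpha)\in\Gamma_\delta$. By (13), $g(\alpha)-\gamma\alpha$ is nonincreasing, so $g$ is measurable. Define
$$\Lambda(F)=\log c(F)^2-\int_{a_0}^{a_F\{c(F)\}}\frac{d\alpha}{g(\alpha)-\alpha}.$$
Since $g(\alpha)-\alpha=q_0+o(1)$, there is a function $\omega(\delta)\to0$ such that
$$|\Lambda(F)-\log(c_0^2\sigma^2)|\le\omega(\delta),\qquad F\in\mathcal N_\delta(\sigma).\tag{14}$$
It therefore suffices to prove that no step increases $\Lambda$.

*Step 3: reduction to small steps.* Let $H=(1-\delta)H_0+\delta H^*$. Write $\sigma=\sigma_\beta$, $\tilde\sigma=\sigma_{\beta+\Delta}$ and $\kappa=(1-\delta)K(t/\sigma)$. By (3), (12) and the Cauchy–Schwarz inequality,
$$|D+\kappa\beta'\Delta|=\delta\,|E_{H^*}\{I(r-\tilde r)r\}|\le t\sqrt{\delta D},\qquad \kappa\|\Delta\|^2\le D.$$
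Since $\tilde\sigma^2-\sigma^2=2\beta'\Delta+\|\Delta\|^2$, this gives
$$-2D-2t\sqrt{\delta D}\le\kappa(\tilde\sigma^2-\sigma^2)\le-D+2t\sqrt{\delta D}\le\delta t^2 .\tag{15}$$
From now on measure residuals in units of $\sigma$, so that $\sigma=1$. If $\log\tilde\sigma^2\le-2\omega(\delta)$, then $\Lambda$ does not increase, by (14). Otherwise (15) gives, in turn,
$$\tilde\sigma=1+o(1),\qquad D=o(1),\qquad |\tilde\sigma-1|=o(1)\sqrt D.\tag{16}$$

*Step 4: descent.* Let $\tilde t$ be the new cutoff, and put $\zeta=\log(\tilde t^2/t^2)=o(1)$. Let $(h,a)$ and $(\tilde h,\tilde a)$ be the old and new points of $\Gamma_\delta$, and let $q=h-a$. Consider
$$f(y)=(1-\delta)E(y-\tilde\sigma^2Z^2)^++\delta E_{H^*}\{I(y-\tilde r^2)\}.$$
Then $\tilde t^2\tilde a\ge f(\tilde t^2)$. Also,
$$f(t^2)\ge E_H\{I(t^2-\tilde r^2)\}=t^2a+D,\qquad f'(t^2)=h+O(|\tilde\sigma-1|),$$
and $f''=\varphi(c_0)/c_0+o(1)$ between $t^2$ and $\tilde t^2$. Taylor's formula yields
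$$e^\zeta\tilde a\ge a+D/t^2+h(e^\zeta-1)+\tfrac12\{\gamma_0q+o(1)\}\zeta^2-O(|\tilde\sigma-1||\zeta|).$$
By (16), the last term is $o(1)(D+\zeta^2)$. Dividing by $e^\zeta$ and dropping the remaining nonnegative multiple of $D$, we obtain
$$\tilde a-a\ge q\zeta+\tfrac12q\{\gamma_0-1+o(1)\}\zeta^2\ge q\int_0^\zeta e^{(\gamma-1)v}\,dv,\tag{17}$$
where the second inequality holds for small $\delta$ because $\gamma<\gamma_0$.

By (13), $g(\alpha)-\alpha\le q+(\gamma-1)(\alpha-a)$ for $\alpha>a$, and the reverse inequality holds for $\alpha<a$. Whatever the sign of $\tilde a-a$, it follows from (17) that
$$\int_a^{\tilde a}\frac{d\alpha}{g(\alpha)-\alpha}\ge\int_0^{\tilde a-a}\frac{dw}{q+(\gamma-1)w}\ge\zeta .$$
Thus $\Lambda$ does not increase, and (14) gives the stated bound. □

PROOF OF PROPOSITION 3.1. Condition C1 is immediate. At $\Phi_1$ the two terms of $J$ are 1 and 2, so $c_0=\infty$.

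A step does not increase the term that attains the minimum in $J$. For the first term this is the definition of least squares. For the second it follows from (12), because $R_F(m_F)$ is the smallest integral of the squared residual over an event of probability 1/2. Hence $J$ never increases.

Let $F\in\mathcal N_\varepsilon(\sigma)$ with $\varepsilon<1/2$. Then $m_F/\sigma$ is bounded above, and the normal component has mass at least $1/2-\varepsilon$ below $m_F$. So $J(F)/\sigma^2$ is bounded away from 0 and $\infty$ by constants depending only on $\varepsilon$. It follows that $\mathcal B(\varepsilon)<\infty$. □

## REFERENCES

ČÍŽEK, P. (2013). Reweighted least trimmed squares: an alternative to one-step estimators. *TEST* **22** 514–533.

GERVINI, D. and YOHAI, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* **30** 583–616.

HE, X. and PORTNOY, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Ann. Statist.* **20** 2161–2167.

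HÖSSJER, O. (1992). On the optimality of S-estimators. *Statist. Probab. Lett.* **14** 413–419.

JIAO, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

JOHANSEN, S. and NIELSEN, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* **1** 53–70.

KLOOSTER, J. and NIELSEN, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

OLIVE, D. J. (2017). *Robust Multivariate Analysis*. Springer, Cham.

ROUSSEEUW, P. J. and CROUX, C. (1994). The bias of $k$-step M-estimators. *Statist. Probab. Lett.* **20** 411–420.

ROUSSEEUW, P. J. and LEROY, A. (1987). *Robust Regression and Outlier Detection*. Wiley, New York.

ROUSSEEUW, P. J. and VAN DRIESSEN, K. (2006). Computing LTS regression for large data sets. *Data Min. Knowl. Discov.* **12** 29–45.

ROUSSEEUW, P. J. and YOHAI, V. J. (1984). Robust regression by means of S-estimators. *Robust and Nonlinear Time Series Analysis. Lecture Notes in Statist.* **26** 256–272. Springer, New York.

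SALIBIAN-BARRERA, M. and YOHAI, V. J. (2006). A fast algorithm for S-regression estimates. *J. Comput. Graph. Statist.* **15** 414–427.

VILLE, J. (1951). The existence-conditions of a total utility function. *Rev. Econom. Stud.* **19** 123–128.
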